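\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\MPP}{\mathrm{MPP}}
\newcommand{\VCG}{\mathrm{VCG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\Rev}{\mathrm{Rev}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{Analyses of Cardinal Auctions with Click-Through Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a cardinal auction, each bidder names a price and a cap on the number of winners. Gupte, Krushevskaja and Muthukrishnan showed that, for identical items, the auction based on the minimum pay property (MPP) has price of anarchy $2$ when winners may bid above their values. They left open the case of click-through rates. We study slots with fixed rates $1=\alpha_1\ge\alpha_2=a\ge\dots\ge\alpha_m>0$. As in their work, we consider pure Nash equilibria in which caps are reported truthfully and losers bid their values. We prove that (a) for every log-concave sequence of rates, the price of anarchy is exactly $\max\{1+a,1/a\}$, which contains their theorem as the case of constant rates; (b) over arbitrary rates with $\alpha_2=a$, the worst price of anarchy is exactly $\max\{2+2a,1/a\}$; and (c) without overbidding, the worst price of anarchy over all rates is exactly $2$. For identical items we also prove that every such equilibrium collects at least half of the Vickrey-Clarke-Groves (VCG) revenue. This matches their example.
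\end{abstract}

\section{Introduction}

Suppose that a page has room for $m$ ads, that $n$ advertisers want to appear on it, and that higher slots receive more clicks. The publisher must settle three things:
\begin{itemize}
\item the number of slots to fill,
\item the advertiser to put in each filled slot, and
\item the price of a click in that slot.
\end{itemize}
An advertiser may have no use for a crowded page. A \emph{cardinal auction}~\cite{Mut09} therefore lets her attach to her bid a cap on the number of ads shown. The efficiency of this auction in equilibrium was determined in~\cite{GKM12} for slots that are all equally good. We determine it for slots that differ, and we settle the worst-case revenue for slots that do not.

\section{Model}

There are $m\ge2$ slots with click-through rates
\[
1=\alpha_1\ge\alpha_2\ge\dots\ge\alpha_m>0 .
\]
The rates do not depend on how many slots are filled. We write $a=\alpha_2$, put $\alpha_j=0$ for $j>m$, and let $A_s=\alpha_1+\dots+\alpha_s$. The rates are \emph{log-concave} if $\alpha_{j+1}/\alpha_j$ is nonincreasing for $1\le j\le m$. Constant, geometric and linearly decreasing rates are all log-concave. Constant rates give the identical items of~\cite{GKM12}.

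Bidder $i$ has a \emph{type} $(v_i,k_i)$, consisting of a value $v_i\ge0$ per click and a cap $k_i\ge 1$. If she wins slot $j$ at price $p$ per click, her utility is $\alpha_j(v_i-p)$ when there are at most $k_i$ winners, and $-\infty$ when there are more. A loser has utility $0$. She submits a bid $b_i\ge0$ and a reported cap $l_i$.

\subsection{Auctions}

A set $S$ of bidders is \emph{feasible} if $|S|\le m$ and $|S|\le l_i$ for all $i\in S$. For a nonnegative vector $x$ indexed by the bidders, let
\[
W_x(S)=\sum_{j=1}^{|S|}\alpha_j\cdot\bigl(\text{the $j$th largest $x_i$ with $i\in S$}\bigr).
\]
No other ordering of $S$ gives a larger sum. We call $W_b(S)$ the \emph{declared welfare} of $S$. Both auctions below select a feasible set of maximum declared welfare and place its members in order of their bids. Ties are broken by an arbitrary deterministic rule.

\medskip\noindent
\textbf{VCG.} Bidding truthfully is a dominant strategy, and we evaluate VCG at truthful bids. It selects a set $\sigma$ of maximum welfare $\OPT=W_v(\sigma)$. Each winner pays the loss in welfare that she causes the others.

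\medskip\noindent
\textbf{MPP.} Let $\mu$ be the selected set, and number its members $1,\dots,k$ by slot. Winner $i$ pays, per click, the least bid that supports the same assignment. That is, $p_i$ is the least $x\in[b_{i+1},b_i]$ (for $i=k$, the least $x\in[0,b_k]$) such that $\mu$ still has maximum declared welfare when $b_i$ is replaced by $x$. For constant rates this is
\[
p_i=\max\Bigl\{b_{i+1},\ \max_{S\not\ni i}W_b(S)-W_b(\mu)+b_i\Bigr\},
\]
where $S$ ranges over feasible sets and the first entry is $0$ for $i=k$. If all caps equal $m$, MPP is the Generalized Second Price auction (GSP).

\subsubsection{Analysis of Auctions}

Throughout, an \emph{equilibrium} is a pure Nash equilibrium of MPP, with full information, in which
\begin{itemize}
\item every cap is truthful, $l_i=k_i$, and
\item every loser bids her value, $b_i=v_i$.
\end{itemize}
These are the conventions of~\cite[Section 3]{GKM12}, and we take both as assumptions. A deviating bidder may change both her bid and her cap.

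Bidders are \emph{conservative} if $b_i\le v_i$ for all $i$. \emph{Rational} bidders may bid above their values. The welfare of an equilibrium is $\SW=\sum_{i\le k}\alpha_iv_i$. The \emph{price of anarchy} $\PoA(\alpha)$ is the supremum of $\OPT/\SW$ over all sets of bidders, tie-breaking rules and equilibria. It refers to rational bidders unless we say otherwise.

\subsection{Our Results}

All results concern equilibria in the sense just defined.
\begin{itemize}
\item \emph{(Efficiency)} The main result, Theorem~\ref{thm:main}, is that
\[
\PoA(\alpha)=\max\{1+a,\ 1/a\}\qquad\text{for every log-concave $\alpha$.}
\]
Thus the first two rates determine the price of anarchy. Constant rates give the factor $2$ of~\cite[Theorem 4.2]{GKM12}. The factor is smaller than $2$ for $1/2<a<1$, and its minimum is the golden ratio.

Log-concavity cannot be dropped. Over all rates with $\alpha_2=a$, the worst case is exactly $\max\{2+2a,1/a\}$ (Theorem~\ref{thm:general}). For conservative bidders, the worst case over all rates is exactly $2$ (Theorem~\ref{thm:cons}), compared with $1$ for identical items.

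\item \emph{(Revenue)} For identical items,~\cite{GKM12} gives an example in which rational bidders pay half of the VCG revenue, but proves no guarantee for such bidders. Theorem~\ref{thm:rev} shows that no equilibrium does worse.
\end{itemize}

With identical items, the efficiency bound follows from the fact that no winner pays more than her value. With rates this is not enough, because a winner of high value can sit in a poor slot behind bidders who overbid. We must use her option of moving up, although raising a bid can change the set of winners. We must also combine the loss from a wrong order with the loss from a wrong set. Bounding the two separately gives $\max\{2+2a,1/a\}$. The sharp bound for log-concave rates comes from counting, at each price level, the slots that both losses together can affect.

\subsection{Related Work}

The closest work is that of Gupte, Krushevskaja and Muthukrishnan~\cite{GKM12}, who analyze the auction introduced by Muthukrishnan~\cite{Mut09} and list click-through rates as an open direction. We know of no later bounds for this auction. From their proof we take the idea of lowering the top bid to its price and bounding every other winning bid by the preceding price. It appears in Lemma~\ref{lem:prices} and in~\eqref{eq:F}.

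Ghosh and Sayedi~\cite{GS10} study position auctions in which an advertiser has one value for exclusive display and another for shared display. The restriction on losing bids goes back to them. Other bidding languages restrict a bidder's own position~\cite{AFM07} or the positions of her competitors~\cite{CRHP11}. None of these languages expresses a general cap on the number of winners.

For GSP without caps, Lahaie~\cite{Lah06} bounds the price of anarchy by $\max\{1/a,1/(1-a)\}$ when the rates are geometric with ratio $a$. This bound diverges as $a\to1$. For conservative bidders and arbitrary rates, Paes Leme and Tardos~\cite{PT10} prove a bound of $1.618$. Caragiannis et al.~\cite{CKK15} prove $1.282$ and give a lower bound of $1.259$. Lemma~\ref{lem:up} carries the deviation inequality behind these results over to cardinal auctions. Lucier, Paes Leme and Tardos~\cite{LPT12} show that GSP collects half of the VCG revenue once one VCG payment is excluded. These results do not apply when bids also determine the number of winners.

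\section{Preliminary Observations}

Fix an equilibrium with winners $\mu=\{1,\dots,k\}$. If $\mu$ is empty then all values are zero, so assume $k\ge1$. Put
\[
u_i=\alpha_i(v_i-p_i),\qquad U=\sum_{i\le k}u_i,\qquad P=\sum_{i\le k}\alpha_ip_i ,
\]
so that $\SW=U+P$. Bidding $0$ guarantees nonnegative utility, so $v_i\ge p_i$ for every winner.

Let $q$ be the bid vector with the top bid lowered to its price: $q_1=p_1$, and $q_i=b_i$ for every other bidder. By the definition of $p_1$, the set $\mu$ maximizes $W_q$. Put $Q=W_q(\mu)$. Let $\theta$ be the largest value of a loser whose cap is at least $k$, or $0$ if there is no such loser.

\begin{lemma}\label{lem:prices}
We have $q_1=p_1\ge q_2\ge p_2\ge\dots\ge q_k\ge p_k\ge\theta$, and $Q\le(1+a)P$.
\end{lemma}
\begin{proof}
In the chain, only $p_k\ge\theta$ needs proof. Replacing winner $k$ by a loser with cap at least $k$ gives a feasible set. Since $\mu$ remains optimal when $k$ bids $p_k$, that loser bids at most $p_k$. Next, $\alpha_jq_j\le\alpha_{j-1}p_{j-1}$ for $3\le j\le k$, so $Q\le P+ap_1\le(1+a)P$.
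\end{proof}

The next lemma uses the fact that winners are interchangeable in feasible sets of size at most $k$. For a vector $x$, write $x_{[j]}$ for its $j$th largest entry among the winners.

\begin{lemma}\label{lem:exchange}
Suppose that $\mu$ maximizes $W_z$ and that $x$ agrees with $z$ on the losers. Then every feasible $S$ with $|S|\le k$ satisfies
\[
W_x(S)\le\sum_{j\le k}\alpha_j\max\{x_{[j]},z_{[j]}\}.
\]
\end{lemma}
\begin{proof}
Order $S$ by $x$, and let $r=|S\cap\mu|$. For $t\le r$, the $t$th winner in this order occupies a slot $s_t\ge t$, and her entry is at most $x_{[t]}$. Replace her by the winner who is $t$th in $\mu$ according to $z$. All winners have caps at least $k$, so the resulting set $S'$ is feasible. Therefore
\[
W_x(S)\le W_z(S')+\sum_{t\le r}\alpha_{s_t}(x_{[t]}-z_{[t]})
\le W_z(\mu)+\sum_{t\le k}\alpha_t\max\{x_{[t]}-z_{[t]},0\}.\qedhere
\]
\end{proof}

A winner who raises her bid may change the selected set. We show that this never keeps her out of a better slot.

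\begin{lemma}\label{lem:up}
If $1\le j\le i\le k$, then $u_i\ge\alpha_j(v_i-b_j)$. In particular, $u_i\ge\alpha_j(v_i-q_j)$ if $2\le j\le i\le k$.
\end{lemma}
\begin{proof}
We may assume $v_i>b_j$. For $x\in(b_j,v_i)$, let $b^x$ be the bid vector in which $i$ bids $x$, and let $G(x)$ be the maximum declared welfare under $b^x$. Then $G$ is the maximum of finitely many affine functions, one for each ordering of each feasible set. The slope of such a function is the rate that it gives to $i$.

Since $x>b_i$, we have $b^x_{[t]}\ge b_t$ for all $t\le k$. By Lemma~\ref{lem:exchange} with $z=b$, no set of size at most $k$ is better than $\mu$ under $b^x$. Hence some optimal set $S$ has $|S|\ge k$. It contains $i$, because the declared welfare of $\mu$ has strictly increased and that of sets without $i$ has not changed. The members of $S\setminus\mu$ bid at most $\theta<x$. So only the bidders $1,\dots,j-1$ can precede $i$ in $S$, and her rate is at least $\alpha_j$.

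For all but finitely many $x$, the function $G$ is differentiable at $x$. All optimal assignments then give $i$ the same rate, however ties are broken. Her price is at most $x$, so $u_i\ge\alpha_j(v_i-x)$. Let $x$ decrease to $b_j$.
\end{proof}

\noindent\textbf{Other payment rules.} Our guarantees remain valid for any rule that charges each winner between $p_i$ and $b_i$ per click. Her actual utility is then at most $u_i$, and deviations still cost at most the bid, which is all that we use. This covers the formula displayed in~\cite{GKM12}, which uses the second best set even if that set contains $i$.

\medskip
To verify equilibria in the examples, we use the definition of the price as follows. If a deviator wins at price $p$, then everyone behind her bids at most $p$, and the selected set remains optimal when her bid is replaced by $p$. We ignore deviations that violate her true cap, since they have utility $-\infty$.

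\section{Efficiency Analyses}

\begin{theorem}\label{thm:cons}
With conservative bidders, $\OPT\le2\,\SW$ in every equilibrium and for all rates. No smaller constant holds for all rates.
\end{theorem}
\begin{proof}
Let $i$ occupy slot $j$ in $\sigma$. If she is a loser of MPP, then $\alpha_jv_i=\alpha_jb_i$. If she is a winner and $i\le j$, then $\alpha_jv_i\le\alpha_jb_i+\alpha_i(v_i-b_i)$. If she is a winner and $i>j$, then Lemma~\ref{lem:up} gives
\[
\alpha_jv_i\le\alpha_iv_i+\alpha_jb_j\le\alpha_jb_i+\alpha_i(v_i-b_i)+\alpha_jb_j .
\]
Summing, $\OPT\le W_b(\sigma)+(\SW-W_b(\mu))+W_b(\mu)\le W_b(\mu)+\SW\le2\,\SW$.

\medskip\noindent\textbf{Tightness.}
Let $h\ge3$ and $\epsilon=1/h$. Take $h$ slots of rate $1$, followed by $(h-2)h^2$ slots of rate $\epsilon$. There is a group $X$ of $h$ truthful bidders of type $(1,2h)$, and a group $Y$ of $h$ bidders of type $(1,m)$ who bid $\epsilon$. There are also $m$ truthful bidders of type $(\epsilon,m)$, and one truthful bidder $Z$ of type $(h+\epsilon,1)$.

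Sets with more than $2h$ members exclude $X$ and have declared welfare at most $h-1$. Both $X\cup Y$ and $\{Z\}$ have the maximum declared welfare, $h+\epsilon$. Break ties in favor of $X\cup Y$. Because of the tie with $Z$, every winner pays her bid.

Bidder $Z$ cannot win at a price below his value. Any other bidder can gain only by winning at a price $p<1$, in a set whose declared welfare with her bid replaced by $p$ is at least $h+\epsilon$. A set with more than $2h$ members then has declared welfare at most $h-1+p$, which is too small. A set with at most $2h$ members reaches $h+\epsilon$ only if it contains $h$ bids of $1$ and $p\ge\epsilon$. So the deviator is not in $X$, and she obtains rate $\epsilon$ at a price of at least $\epsilon$. This is no gain.

The bids thus form an equilibrium with $\SW=h+1$. Filling the page with $Y$ and bidders of value $\epsilon$ gives $\OPT\ge2h-2$. Let $h\to\infty$.
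\end{proof}

We turn to rational bidders and the main result.

\begin{theorem}\label{thm:main}
For every log-concave $\alpha$, the price of anarchy of MPP with rational bidders is exactly
\[
\lambda=\max\{1+a,\ 1/a\}.
\]
\end{theorem}
\begin{proof}
We use $\lambda\ge1+a$ and $\lambda a\ge1$ repeatedly. Log-concavity gives $\alpha_{s+j}\le\alpha_{s+1}\alpha_j$ for $s\ge0$ and $j\ge1$. Summing over $j$ gives
\begin{equation}\label{eq:lc}
A_{2s}\le(1+\alpha_{s+1})A_s\le\lambda A_s\quad(s\ge1),
\qquad\text{and}\qquad
A_m-A_k\le\alpha_{k+1}A_m .
\end{equation}

Suppose first that $\lambda\alpha_k\ge1$. Every winner then has $v_i=p_i+u_i/\alpha_i\le q_i+\lambda u_i$, and every loser has $v_i=q_i$. By Lemma~\ref{lem:prices},
\[
\OPT\le W_q(\sigma)+\lambda U\le Q+\lambda U\le\lambda\,\SW .
\]
From now on let $\lambda\alpha_k<1$, so that $k\ge3$. Then $\alpha_{k+1}\le a\alpha_k<a/\lambda\le1-1/\lambda$, and~\eqref{eq:lc} gives
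\begin{equation}\label{eq:tail}
A_m\le\lambda A_k .
\end{equation}

\medskip\noindent\textbf{Bounding the optimum.}
List the winners as $\pi(1),\dots,\pi(k)$ in nonincreasing order of value, and put $w_j=v_{\pi(j)}$. We claim that
\begin{equation}\label{eq:opt}
\OPT\le\sum_{j\le k}\alpha_j\max\{w_j,q_j\}+\sum_{j>k}\alpha_j\theta .
\end{equation}
If $|\sigma|\le k$, this follows from Lemma~\ref{lem:exchange} with $x=v$ and $z=q$. If $|\sigma|>k$, every loser in $\sigma$ has value at most $\theta\le p_k\le w_k$. The $j$th largest value in $\sigma$ is then at most $w_j$ for $j\le k$, and at most $\theta$ for $j>k$.

\medskip\noindent\textbf{Charging the slots.}
Call slot $j$ \emph{steep} if $\lambda\alpha_{j+1}<\alpha_j$. Slot $1$ is not steep. Give each slot $j\le k$ a charge $z_j$ by the first of the following rules that applies:
\begin{itemize}
\item[(a)] if $w_j<q_j$, put $z_j=q_j$;
\item[(b)] if $\lambda\alpha_{\pi(j)}\ge\alpha_j$, put $z_j=p_{\pi(j)}$;
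\item[(c)] if $j$ is not steep, put $z_j=q_{j+1}$;
\item[(d)] otherwise, put $z_j=q_j$.
\end{itemize}
Under (c) and (d) we have $j<\pi(j)\le k$, and under (d) also $j\ge2$. For $k<j\le m$ put $z_j=\theta$. Every $j\le k$ satisfies
\begin{equation}\label{eq:charge}
\alpha_j\max\{w_j,q_j\}\le\lambda u_{\pi(j)}+\alpha_jz_j .
\end{equation}
Under (a) and (b) this is immediate. Under (c), Lemma~\ref{lem:up} and $u_{\pi(j)}\ge0$ give
\[
\lambda u_{\pi(j)}\ge\lambda\alpha_{j+1}\max\{w_j-q_{j+1},0\}\ge\alpha_j(w_j-q_{j+1}).
\]
Under (d), Lemma~\ref{lem:up} gives $u_{\pi(j)}\ge\alpha_j(w_j-q_j)$. By~\eqref{eq:opt} and~\eqref{eq:charge}, it now suffices to show that $\sum_j\alpha_jz_j\le\lambda P$.

\medskip\noindent\textbf{Counting at each price level.}
Call the equilibrium \emph{exceptional} if rule (d) applies to slot $2$ and $\pi(1)\ge3$. Assume for now that it is not exceptional. For $t\ge0$, let
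\[
c=c(t)=|\{i\le k:p_i>t\}|,\qquad J=J(t)=\{j:z_j>t\},\qquad \alpha(J)=\sum_{j\in J}\alpha_j .
\]
Since the prices are nonincreasing, $P=\int_0^\infty A_{c(t)}\,dt$. Also $\sum_j\alpha_jz_j=\int_0^\infty\alpha(J(t))\,dt$. So it suffices to show that $\alpha(J)\le\lambda A_c$ for every $t$.

If $c=0$, then $J$ is empty, as no charge exceeds $p_1$. If $c=k$, use~\eqref{eq:tail}. Let $1\le c<k$. By Lemma~\ref{lem:prices}, $\theta\le t$, and $q_j\le t$ for $c+2\le j\le k$. Hence
\begin{equation}\label{eq:J}
J\subseteq\{1,\dots,c+1\}\cup\pi^{-1}(\{1,\dots,c\}).
\end{equation}
If $|J|\le2c$, then $\alpha(J)\le A_{2c}\le\lambda A_c$ by~\eqref{eq:lc}.

Otherwise $|J|=2c+1$, so the two sets in~\eqref{eq:J} are disjoint and both lie in $J$. In particular, $\pi(j)>c$ for every $j\le c+1$. Rule (a) applies to no such $j$: bidder $1$ comes later in the order $\pi$, so $w_j\ge v_1\ge q_1\ge q_j$. Rule (b) applies to no such $j$, because it would give $z_j=p_{\pi(j)}\le t$. Rule (c) does not apply to $j=c+1$, because it would give $z_{c+1}=q_{c+2}\le t$. Thus rule (d) applies to slot $c+1$, which is therefore steep.

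If $c=1$, the failure of (b) at slot $1$ means that $\lambda\alpha_{\pi(1)}<1$. Then $\pi(1)\ge3$ and the equilibrium is exceptional, contrary to assumption. So $c\ge2$. By log-concavity, the rates from slot $c+1$ onward fall by a factor of at least $\lambda\ge1+a$ per slot. Since $\alpha_{c+1}\le a^2$ and $A_c\ge1+a$,
\[
\alpha(J)\le A_m\le A_c+\frac{1+a}{a}\,\alpha_{c+1}\le A_c+a(1+a)\le\lambda A_c .
\]

\medskip\noindent\textbf{The exceptional case.}
Here $\pi(1),\pi(2)\ge3$, $w_2\ge q_2$, and $\rho=\alpha_3/a<1/\lambda$. One of $\pi(1),\pi(2)$ is a bidder $h\ge4$. By Lemma~\ref{lem:up} and log-concavity,
\[
\alpha_3(v_h-q_3)\le u_h\le\alpha_4v_h\le\rho\,\alpha_3v_h .
\]
Hence $w_2\le v_h\le q_3/(1-\rho)$. Applying Lemma~\ref{lem:up} to bidder $\pi(2)$ and slot $3$, we obtain
\[
aw_2-\lambda u_{\pi(2)}\le aq_3+(a-\lambda\alpha_3)(w_2-q_3)\le aq_3+eq_3,
\qquad\text{where } e=\frac{a\rho(1-\lambda\rho)}{1-\rho}.
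\]
Reset $z_2=q_3$. Then~\eqref{eq:charge} holds for slot $2$ with the extra term $eq_3$ on the right. So it suffices to show, for every $t$ and with the new charges, that
\[
\alpha(J)+e\cdot\mathbf 1[q_3>t]\le\lambda A_c .
\]
If $c=0$, the left side is zero. If $c=1$, then $q_3\le t$, so $2\notin J$. By~\eqref{eq:J}, $|J|\le2$, and the left side is at most $1+a\le\lambda$. If $c\ge2$, the left side is at most
\[
A_m+e\le1+a+\frac{a\rho}{1-\rho}+e=1+a+\frac{a\rho(2-\lambda\rho)}{1-\rho}\le1+a+\frac{a}{\lambda-1}\le2+a .
\]
Here we used $\rho(2-\lambda\rho)\le1/\lambda$ and $1-\rho\ge1-1/\lambda$. Finally, $2+a\le\lambda+\lambda a\le\lambda A_c$. This completes the proof that $\OPT\le\lambda\,\SW$.

\medskip\noindent\textbf{Tightness.}
The following two examples work for every $\alpha$, log-concave or not.

The first adapts the example of~\cite{GKM12}. Bidders $X,B,C$ have types $(1+a,1)$, $(1,2)$, $(0,2)$ and bid $1+a$, $2$, $1$. The winners are $B$ and $C$, at prices $1$ and $0$. Bidder $B$ cannot win at a price $p<1$, since the declared welfare $1+ap$ would be less than the bid of $X$. Bidder $X$ would have to pay at least $2+a$, and $C$ has value zero. This is an equilibrium with $\SW=1$ and $\OPT=1+a$.

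The second is needed only when $a<1$. Let $0<\epsilon<1$. Bidders $B,C$ have types $(\epsilon,2)$, $(1,2)$ and bid $1$, $(1-a)\epsilon$. Bidder $B$ has utility $a\epsilon$. She cannot get slot $1$ more cheaply, and slot $2$ would give her at most $a\epsilon$. Bidder $C$ pays nothing, and slot $1$ would cost her at least her value. This is an equilibrium with $\OPT/\SW\ge1/(a+\epsilon)$. Let $\epsilon\to0$.
\end{proof}

Without log-concavity, a long tail of weak slots can double the term $1+a$. It can do no more.

\begin{theorem}\label{thm:general}
For every $\alpha$,
\[
\max\{1+a,\ 1/a\}\le\PoA(\alpha)\le\max\{2+2a,\ 1/a\}.
\]
For each $a\in(0,1]$, the upper bound equals the supremum of $\PoA(\alpha)$ over all $m$ and all rates with $\alpha_2=a$. In particular, $\PoA(\alpha)=1/a$ for every $\alpha$ with $a\le(\sqrt3-1)/2$.
\end{theorem}
\begin{proof}
The lower bound was proved above. For the upper bound, let $i$ occupy slot $j$ in $\sigma$. If she is a loser of MPP, then $\alpha_jv_i=\alpha_jq_i$. If she is a winner, then
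\[
\alpha_jv_i\le
\begin{cases}
u_i+\alpha_jq_i&\text{if } i\le j,\\
u_i+\alpha_jq_j&\text{if } i>j\ge2,\\
u_i/a+q_2\le u_i/a+q_1&\text{if } i>j=1.
\end{cases}
\]
The first line follows from $p_i\le\min\{q_i,v_i\}$ and the other two from Lemma~\ref{lem:up}. Summing,
\[
\OPT\le U/a+W_q(\sigma)+Q\le U/a+2(1+a)P\le\max\{2+2a,1/a\}\,\SW .
\]

\noindent\textbf{Tightness.}
It remains to approach $2+2a$. Let $0<\epsilon\le a/10$, $\alpha_3=\epsilon(1-\epsilon)$, and $\alpha_j=\epsilon(1-2\epsilon)$ for $4\le j\le m$. Choose $m$ to be the least integer for which $G=\epsilon\sum_{j=3}^m\alpha_j\ge1+a$. Put
\[
H=2\epsilon(1+a)+G,\qquad y=H-a-2\epsilon(\alpha_3+\alpha_4).
\]
Then $m>4$, $H<3$ and $y>1$, and $y\to1$ as $\epsilon\to0$. The bidders are as follows.
\begin{center}
\begin{tabular}{c|cccc}
 & $B$ & $C$ & $D$ and $E$ & $m-2$ others\\\hline
type & $(y,4)$ & $(3\epsilon,4)$ & $(1,m)$ & $(\epsilon,m)$\\
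bid & $10$ & $1$ & $2\epsilon$ & $\epsilon$
\end{tabular}
\end{center}
Sets with more than four members exclude $B$ and $C$, and the best of them has declared welfare $H$. So the winners are $B,C,D,E$, at prices $y,2\epsilon,2\epsilon,\epsilon$.

If the bid of $B$ is replaced by $p<y$, every set of at most four bidders has declared welfare less than $H$. Hence $B$ cannot gain. Any other bidder can gain only at a price $p<1$. With her bid replaced by $p$, sets without $B$ have declared welfare less than $10$. So the selected set contains $B$ and has at most four members. All the other bidders are eligible for such a set, so slot $j$ costs her at least the $j$th largest of their bids.

For $C$, slots $1,\dots,4$ therefore cost at least $10,2\epsilon,2\epsilon,\epsilon$. Her utility $a\epsilon$ is optimal, since $2\epsilon\alpha_4\le a\epsilon$. For $D$ and $E$ they cost at least $10,1,2\epsilon,\epsilon$, and $\alpha_3(1-2\epsilon)=\alpha_4(1-\epsilon)$ is the utility of each. For a loser, every slot costs at least $2\epsilon$. The bids thus form an equilibrium.

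Its welfare is $y+3a\epsilon+\alpha_3+\alpha_4$, which tends to $1$. Showing $D$, $E$ and the $m-2$ losers gives $\OPT\ge1+a+G\ge2+2a$.
\end{proof}

\section{Revenue Analyses}

When $a<1$, MPP guarantees no fraction of the VCG revenue, for the same reason as GSP~\cite{LPT12}. Two bidders of type $(1,2)$ are in equilibrium with bids $1$ and $\epsilon\in(0,1-a]$. They pay $\epsilon$ in total, whereas VCG collects $1-a$. For identical items there is a guarantee.

\begin{theorem}\label{thm:rev}
If all rates equal $1$, then $\Rev(\MPP)\ge\frac12\Rev(\VCG)$ in every equilibrium with rational bidders. The constant $\frac12$ is tight.
\end{theorem}
\begin{proof}
Write $x(S)=\sum_{i\in S}x_i$, so that $\Rev(\MPP)=p(\mu)$.

Let $S$ be feasible, and suppose that $D=\mu\setminus S$ is nonempty, with least element $d$. The set $\mu$ remains optimal when $d$ bids $p_d$. Every other member of $D$ bids at most the price of her predecessor in $D$. Hence
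\begin{equation}\label{eq:F}
v(S\setminus\mu)\le p_d+b(D\setminus\{d\})\le p_d+p(D)\le p_1+p(D).
\end{equation}
If $D$ is empty, then $v(S\setminus\mu)=0$, so the outer inequality still holds. If $|S|\le k$ and $r=|S\cap\mu|<k$, then $(S\setminus\mu)\cup\{1,\dots,r\}$ is also feasible. Applying~\eqref{eq:F} to this set gives
\begin{equation}\label{eq:small}
v(S\setminus\mu)\le p_{r+1}+\sum_{t=r+1}^kp_t .
\end{equation}

Let $\OPT_{-i}$ be the optimum without bidder $i$, and put $g_i=\OPT-\OPT_{-i}\ge0$. VCG charges $v_i-g_i$ to each $i\in\sigma$, and $g_i=0$ for $i\notin\sigma$. Put $\Delta=\OPT-v(\mu)\ge0$. For $i\in\mu$ put $x_i=\max\{p_i,v_i-g_i\}$, so that $p_i\le x_i\le v_i$. Then
\[
\Rev(\VCG)=\OPT-\sum_ig_i\le\Delta+x(\mu).
\]
We show that $\Delta+x(\mu)\le2p(\mu)$.

For each winner $i$ with $x_i>p_i$, fix a feasible set $S_i\not\ni i$ of value $\OPT_{-i}$, and put $D_i=\mu\setminus S_i$. Since $i\in D_i$ and $x_i=v_i-g_i$,
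\begin{equation}\label{eq:Di}
\Delta+x(D_i)\le\Delta+v(D_i)-g_i=v(S_i\setminus\mu).
\end{equation}
Divide these winners into the set $L$ of those with $|S_i|>k$ and the set $M$ of those with $|S_i|\le k$.

\medskip\noindent\textbf{Larger alternatives.}
We claim that
\begin{equation}\label{eq:L}
\Delta+\sum_{j\in L}(x_j-p_j)\le p_1 .
\end{equation}
If $L$ is empty, apply~\eqref{eq:F} to $\sigma$ and use $v_i\ge p_i$ for $i\in\mu$. Otherwise, let $j\in L$. The set $S_j$ contains a loser, whose value is at most $\theta\le p_j$. If $k_j\ge|S_j|$, we could replace that loser by $j$. This would give $g_j\ge v_j-p_j$, contrary to $x_j>p_j$. So $k_j<|S_j|$.

Now choose $i\in L$ with $|S_i|$ largest. Every member of $L$ has a cap below $|S_i|$, so $L\subseteq D_i$. By~\eqref{eq:Di} and~\eqref{eq:F}, $\Delta+x(D_i)-p(D_i)\le p_1$. Since $x_j\ge p_j$ for all winners, this implies~\eqref{eq:L}.

If $M$ is empty, then~\eqref{eq:L} gives $\Delta+x(\mu)\le p_1+p(\mu)\le2p(\mu)$, and we are done.

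\medskip\noindent\textbf{Smaller alternatives.}
For $j\in M$ put $r_j=k-|D_j|$. Choose $i\in M$ with $r_i$ least, and put $r=r_i$. By~\eqref{eq:Di} and~\eqref{eq:small},
\begin{equation}\label{eq:lowpart}
\Delta+x(D_i)\le2\sum_{t=r+1}^kp_t .
\end{equation}
For any $j\in M$, the other $k-r_j-1$ members of $D_j$ contribute at least $\sum_{t=r_j+2}^kp_t$ to $x(D_j)$. So~\eqref{eq:Di} and~\eqref{eq:small} also give
\[
x_j\le2p_{r_j+1}\le2p_{r+1}\qquad(j\in M).
\]

Let $K=\mu\setminus D_i$, which has $r$ members, and put $\hat p_j=\max\{p_j,p_{r+1}\}$. Then $\hat p(K)\le p_1+\dots+p_r$. Each $j\in K\setminus L$ lies in $M$ or has $x_j=p_j$, so $x_j-\hat p_j\le p_{r+1}$. By~\eqref{eq:L}, the members of $K\cap L$ together have $\sum(x_j-\hat p_j)\le p_1$. Thus $x(K)-\hat p(K)$ is at most $rp_{r+1}$ if $K\cap L$ is empty, and at most $p_1+(r-1)p_{r+1}$ otherwise. Either bound is at most $p_1+\dots+p_r$. Therefore $x(K)\le2(p_1+\dots+p_r)$. Adding~\eqref{eq:lowpart} gives $\Delta+x(\mu)\le2p(\mu)$.

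\medskip\noindent\textbf{Tightness.}
This is essentially the example of~\cite{GKM12}. Bidders of types $(2,1)$, $(1,2)$, $(1,2)$ bid $2$, $2$, $1$. The last two win, at prices $1$ and $0$. The second bidder cannot win at a price below $1$, the third pays nothing, and the first would have to pay $3$. In this equilibrium MPP collects $1$, whereas VCG collects $2$.
\end{proof}

\section{Concluding Remarks and Future Directions}

For equilibria with truthful caps and truthful losers, the factor $2$ for identical items is one value of the formula $\max\{1+a,1/a\}$, which is exact for every log-concave sequence of rates. For other rates we know the worst case for each $a$, and we know $\PoA(\alpha)$ within a factor of two. Its exact value for an individual sequence that is not log-concave remains open when $a>(\sqrt3-1)/2$.

We have not treated rates that change with the number of ads shown, Bayesian equilibria, or bidding dynamics. The last two call for a substitute for the assumption on losers, since under uncertainty a bidder does not know whether she will lose.

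\begin{thebibliography}{CRHP11}

\bibitem[AFM07]{AFM07}
G.~Aggarwal, J.~Feldman, and S.~Muthukrishnan.
Bidding to the top: VCG and equilibria of position-based auctions.
In \emph{Approximation and Online Algorithms}, pages 15--28, 2007.

\bibitem[CKK+15]{CKK15}
I.~Caragiannis, C.~Kaklamanis, P.~Kanellopoulos, M.~Kyropoulou, B.~Lucier, R.~Paes Leme, and \'E.~Tardos.
Bounding the inefficiency of outcomes in generalized second price auctions.
\emph{Journal of Economic Theory}, 156, 2015. arXiv:1201.6429.

\bibitem[CRHP11]{CRHP11}
F.~Constantin, M.~Rao, C.-C.~Huang, and D.~C.~Parkes.
On expressing value externalities in position auctions.
In \emph{Proc.\ AAAI}, 2011.

\bibitem[GKM12]{GKM12}
M.~Gupte, D.~Krushevskaja, and S.~Muthukrishnan.
Analyses of cardinal auctions.
arXiv:1205.2740, 2012.

\bibitem[GS10]{GS10}
A.~Ghosh and A.~Sayedi.
Expressive auctions for externalities in online advertising.
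In \emph{Proc.\ WWW}, pages 371--380, 2010.

\bibitem[Lah06]{Lah06}
S.~Lahaie.
An analysis of alternative slot auction designs for sponsored search.
In \emph{Proc.\ ACM EC}, 2006.

\bibitem[LPT12]{LPT12}
B.~Lucier, R.~Paes Leme, and \'E.~Tardos.
On revenue in the generalized second price auction.
In \emph{Proc.\ WWW}, pages 361--370, 2012.

\bibitem[Mut09]{Mut09}
S.~Muthukrishnan.
Bidding on configurations in internet ad auctions.
In \emph{Computing and Combinatorics}, pages 1--6, 2009.

\bibitem[PT10]{PT10}
R.~Paes Leme and \'E.~Tardos.
Pure and Bayes-Nash price of anarchy for generalized second price auction.
In \emph{Proc.\ IEEE FOCS}, pages 735--744, 2010.

\end{thebibliography}

\end{document}
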